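\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of Adaptive PI Consensus with Unknown Control Directions over Strongly Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the adaptive consensus theorems of Psillakis. They concern first- and second-order agents with smooth, linearly parameterized nonlinearities and nonzero constant control gains of unknown, possibly different signs, over a fixed strongly connected digraph. The controllers, hypotheses and conclusions are unchanged, including the value of the consensus point. The original proof uses the location of the Laplacian eigenvalues, a Jordan decomposition and convolution estimates. We replace these by an exact dissipation identity, obtained by completing a square on each edge, which transfers square integrability from the PI consensus errors to the disagreement between neighbors. No spectral gap or decay rate is needed. Beyond calculus and elementary linear algebra, the only result used without proof is the existence and continuation theorem for ordinary differential equations.
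\end{abstract}

\section{Introduction}

A basic task in cooperative control is to make a group of agents agree on a common value when each of them observes only its neighbors \cite{OFM}. The task is harder if an agent does not know the sign with which its input acts. For a single plant this difficulty is overcome by the oscillating gains of Nussbaum \cite{Nussbaum}, which Ye and Jiang \cite{YeJiang} incorporated into adaptive nonlinear design.

For networks, Chen \emph{et al.} \cite{Chen14} treated unknown but identical signs, and partially unknown signs were allowed in \cite{Chen17}. Arbitrary signs were handled by Peng and Ye \cite{PengYe} for single integrators and by Tang \cite{Tang} for agents with a passivity-like property over connected balanced graphs. Psillakis \cite{Psillakis} solved the problem with arbitrary signs for uncertain first- and second-order nonlinear agents over any strongly connected digraph. In his design each agent regulates a local variable, the \emph{PI consensus error}. Later works use other controllers to treat switching graphs \cite{WPS} or higher-order agents \cite{WWD}, and a design based on local compensatory variables appears in \cite{Huang}.

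The only proof of Theorems 1 and 2 of \cite{Psillakis} known to us is the original one. It shows that the PI errors tend to zero and then regards them as a vanishing input to a linear consensus system. This requires exponential stability of that system transverse to the consensus line. The proof therefore quotes the location of the Laplacian spectrum, computes the matrix exponential from a Jordan form, and estimates a convolution by splitting the time interval. A second convolution is estimated for second-order agents.

In this note we prove both theorems without these steps. The local controllers make the PI errors \emph{square integrable}, and for such errors an energy balance is enough. The balance is identity \eqref{identity} below. Integrating it once bounds the positions and shows that the disagreement along every edge is square integrable. A conserved weighted mean then identifies the limit.

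The tools have well-known sources. The transformation, the controllers and the local energy function are those of \cite{Psillakis}. Lemma \ref{lem:agent} is the classical argument of \cite{Nussbaum,YeJiang}, written out so that nothing is hidden in a citation. When the PI errors vanish, \eqref{identity} reduces to the standard weighted sum-of-squares formula for a directed Laplacian; see \cite{Hatanaka}, \cite[Lemma 18]{PM} and \cite[Lemma 4]{WPS}. The work closest in method is that of Proskurnikov and Mazo \cite{PM}, who use this formula to obtain square-integrable disagreement, and then synchronization, for weakly coupled input-feedforward passive agents. Our contribution is to observe that the PI transformation has an exact balance of this kind, whatever the agent dynamics and the coupling strength, and that it can replace the whole linear analysis in \cite{Psillakis}.

Section \ref{sec:prelim} collects the preliminaries and states the problem. The identity is derived in Section \ref{sec:PI} and the two theorems in Section \ref{sec:control}. Section \ref{sec:example} illustrates the argument with a nonlinear coupling, and Section \ref{sec:conclusion} concludes.

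\section{Preliminaries}\label{sec:prelim}

\subsection{Graph Theory}

Consider a digraph on the nodes $1,\dots,n$ with constant weights $a_{ij}\ge0$, where $a_{ij}>0$ exactly when $(j,i)$ is an edge. Put $d_i=\sum_j a_{ij}$ and define the Laplacian by $(Lq)_i=\sum_j a_{ij}(q_i-q_j)$. The graph is strongly connected if every node can be reached from every other along a directed path.

In that case there is a unique $\omega\in\mathbb{R}^n$ with $\omega^TL=0$ and $\sum_i\omega_i=1$, and all $\omega_i$ are positive. We recall the standard argument. If $p^TL=0$, then $d_j|p_j|\le\sum_i|p_i|a_{ij}$ for all $j$. The two sides have the same sum over $j$, so equality holds throughout. Thus $(|p_i|)_i$ is also a left null vector. Moreover, $p_j=0$ forces $p_i=0$ for every edge $(j,i)$, and hence $p=0$. The left null space therefore has dimension at most one. It is nontrivial because $L$ annihilates constant vectors, so it is spanned by a positive vector.

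We use $\omega^TL=0$ in the form
\begin{equation}\label{balance}
\sum_{i,j}\omega_i a_{ij}(q_j-q_i)=0\qquad\text{for all } q\in\mathbb{R}^n .
\end{equation}

\subsection{Nussbaum functions}

\begin{definition}[\cite{Nussbaum}]
A continuous function $N:\mathbb{R}\to\mathbb{R}$ is a Nussbaum function if $\frac1k\int_0^kN(\tau)d\tau$ has upper limit $+\infty$ and lower limit $-\infty$ as $k\to+\infty$.
\end{definition}

Throughout, $N$ is any even smooth Nussbaum function, for instance the function $k^2\cos k$ chosen in \cite{Psillakis}. For $b\neq0$ let
\begin{equation}\label{F}
F_b(k):=\int_0^k\bigl(1+bN(\tau)\bigr)d\tau .
\end{equation}
By the definition, $F_b$ is unbounded above and below as $k\to+\infty$. Since $F_b$ is odd, it is \emph{unbounded below on every half-line}.

\subsection{Two facts from analysis}

\begin{description}
\item[(A)] For a smooth vector field on $\mathbb{R}^m$, each initial state determines a unique maximal solution on an interval $[0,t_f)$. If this solution is bounded, then $t_f=\infty$ \cite{HirschSmale}.
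\item[(B)] If $f\in C^1[0,\infty)$ is square integrable and $\dot f$ is bounded, then $f(t)\to0$ as $t\to\infty$.
\end{description}
Fact (B) is a known form of Barbalat's lemma \cite{Tao} with a familiar short proof. The derivative $3f^2\dot f$ of $f^3$ is absolutely integrable, so $f$ has a finite limit, and square integrability forces this limit to be zero.

\subsection{Problem formulation}

As in \cite{Psillakis}, the agents $i=1,\dots,n$ are either all of first order,
\begin{equation}\label{first}
\dot x_i=b_iu_i+\theta_i^T\phi_i(x_i),
\end{equation}
or all of second order,
\begin{equation}\label{second}
\dot x_i=v_i,\qquad \dot v_i=b_iu_i+\theta_i^T\phi_i(x_i,v_i).
\end{equation}
Here $x_i,v_i,u_i\in\mathbb{R}$ are the position, velocity and input. The constant vector $\theta_i\in\mathbb{R}^{\ell_i}$ is unknown, and $\phi_i$ is a known smooth map into $\mathbb{R}^{\ell_i}$.

\begin{assumption}\label{as:gain}
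Each $b_i$ is a nonzero constant of unknown size and sign.
\end{assumption}

\begin{assumption}\label{as:graph}
The digraph is fixed and strongly connected.
\end{assumption}

We must show that the controllers of \cite{Psillakis} keep all signals bounded, drive the positions to a specified common point and, for \eqref{second}, drive the velocities to zero.

\section{A Dissipation Identity for the PI Consensus Errors}\label{sec:PI}

Fix $\rho>0$ and $\bar x\in\mathbb{R}^n$, and write $\xi:=Lx$. The PI consensus errors of \cite{Psillakis} are
\begin{equation}\label{z}
z_i(t):=x_i(t)-\bar x_i+\rho\int_0^t\xi_i(\tau)d\tau .
\end{equation}
We work with $y:=x-z$, which satisfies
\begin{equation}\label{y}
\dot y_i=\rho\sum_j a_{ij}(x_j-x_i),\qquad y(0)=\bar x .
\end{equation}
The next lemma contains the entire network analysis.

\begin{lemma}\label{lem:network}
Let Assumption \ref{as:graph} hold and let $x:[0,t_f)\to\mathbb{R}^n$ be continuous, where $t_f\le\infty$. Suppose that $z$ is bounded and square integrable on $[0,t_f)$. Then
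\begin{description}
\item[i)] $x$ and $y$ are bounded;
\item[ii)] if also $t_f=\infty$ and $x$ is $C^1$ with bounded derivative, then $z_i(t)\to0$ and $x_i(t)\to\omega^T\bar x$ for every $i$.
\end{description}
\end{lemma}

\begin{proof}
Let $W:=\sum_i\omega_iy_i^2$. Completing squares gives
\begin{equation}\label{square}
2y_i(x_j-x_i)=(y_i-x_i)^2-(y_i-x_j)^2+(x_j^2-x_i^2).
\end{equation}
Multiply by $\rho\,\omega_ia_{ij}$ and sum over $i,j$. The left side becomes $\dot W$ by \eqref{y}, and the last term cancels by \eqref{balance} with $q_i=x_i^2$. Hence
\begin{equation}\label{identity}
\boxed{\ \dot W+\rho\sum_{i,j}\omega_ia_{ij}(y_i-x_j)^2=\rho\sum_i\omega_id_iz_i^2 .\ }
\end{equation}
The right side has a finite integral over $[0,t_f)$, and $W\ge0$. Therefore $W$ is bounded, and $y_i-x_j$ is square integrable for every edge $(j,i)$. As all $\omega_i>0$, both $y$ and $x=y+z$ are bounded. This proves i).

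In case ii), $\dot x$ and $\dot y=-\rho Lx$ are bounded. By (B), $z_i\to0$ for every $i$ and $y_i-x_j\to0$ for every edge. So $x_i-x_j=z_i+(y_i-x_j)\to0$ for every edge and, by summing along paths, for every pair $i,j$. Finally, \eqref{y} and \eqref{balance} with $q=x$ give $\omega^Ty\equiv\omega^T\bar x$, whence
\[
x_i-\omega^T\bar x=\sum_j\omega_j(x_i-x_j)+\omega^Tz\longrightarrow0. \qedhere
\]
\end{proof}

\begin{remark}
The key lemma of \cite{Psillakis} (Lemma 2 there) concludes $x_i\to\omega^T\bar x$ under Assumption \ref{as:graph} when $x$ is continuous on $[0,\infty)$ and $z\to0$. We do not use it, but it also follows from \eqref{identity}, which holds for every continuous $x$. Subtract $\omega^T\bar x$ from all $x_i$ and $\bar x_i$. This preserves $z$ and makes $\omega^Ty\equiv0$. The quadratic form
\[
Q(y,z):=\|z\|^2+\sum_{i,j}\omega_ia_{ij}(y_i-y_j-z_j)^2
\]
vanishes only if $z=0$ and all $y_i$ are equal. It is thus positive definite on the subspace $\omega^Ty=0$, where $Q\ge\kappa W$ for some $\kappa>0$. By \eqref{identity}, $\dot W\le-\rho\kappa W+C\|z\|^2$ for a constant $C$. For each $\epsilon>0$ the function $e^{\rho\kappa t}(W-\epsilon)$ is then eventually nonincreasing. Hence $W\to0$ and $x=y+z\to0$. This coercivity step is what square integrability allows us to skip in Lemma \ref{lem:network}.
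\end{remark}

\section{Distributed Control Analysis}\label{sec:control}

The two controllers of \cite{Psillakis} share one form. Agent $i$ has a scalar error $e_i$ obeying
\begin{equation}\label{error}
\dot e_i=b_iu_i+\theta_i^T\phi_i+h_i
\end{equation}
with a locally measured signal $h_i$. Given gains $\nu,\gamma_i>0$, it applies
\begin{equation}\label{control}
\begin{gathered}
u_i=N(\zeta_i)\alpha_i,\qquad \dot\zeta_i=e_i\alpha_i,\qquad \dot{\hat\theta}_i=\gamma_i\phi_ie_i,\\
\text{where}\quad\alpha_i:=\hat\theta_i^T\phi_i+h_i+\nu e_i .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:agent}
Let $b_i\ne0$, and let $e_i,\hat\theta_i,\zeta_i$ solve \eqref{error}--\eqref{control} on $[0,t_f)$ with $\phi_i,h_i$ continuous in time. Then $e_i,\hat\theta_i,\zeta_i$ are bounded and $e_i$ is square integrable on $[0,t_f)$.
\end{lemma}

\begin{proof}
With $\tilde\theta_i:=\hat\theta_i-\theta_i$, equation \eqref{error} reads
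\[
\dot e_i+\tilde\theta_i^T\phi_i+\nu e_i=\bigl(1+b_iN(\zeta_i)\bigr)\alpha_i .
\]
Multiplying by $e_i$ and integrating, we obtain for some constant $c_i$
\[
\frac12e_i^2(t)+\frac1{2\gamma_i}\|\tilde\theta_i(t)\|^2+\nu\int_0^te_i^2\,d\tau=F_{b_i}(\zeta_i(t))+c_i .
\]
The left side is nonnegative. By the observation after \eqref{F}, $F_{b_i}+c_i$ is negative at some point on each side of $\zeta_i(0)$. The continuous function $\zeta_i$ can reach neither point, so it stays between them. The right side is therefore bounded, and so is each term on the left.
\end{proof}

\subsection{First-Order Agents}\label{sec:first}

For the agents \eqref{first}, differentiating \eqref{z} gives \eqref{error} with
\begin{equation}\label{choice1}
e_i=z_i,\qquad h_i=\rho\xi_i .
\end{equation}
With this choice, \eqref{control} is the controller (19), (21), (22) of \cite{Psillakis}.

Since $z=x-y$, the closed loop is a smooth autonomous system in $(x,y,\hat\theta,\zeta)$. On its maximal interval of existence, Lemma \ref{lem:agent} shows that $z,\hat\theta,\zeta$ are bounded and $z$ is square integrable. Lemma \ref{lem:network}\,i) then bounds $x$ and $y$, so $t_f=\infty$ by (A). The input $u$, the derivative $\dot x$ and the integral $\int_0^t\xi\,d\tau=(\bar x-y)/\rho$ are continuous functions of the state and are thus bounded. Now Lemma \ref{lem:network}\,ii) applies, which completes the proof of the first theorem.

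\begin{theorem}[{\cite[Theorem 1]{Psillakis}}]\label{th:first}
Let the agents \eqref{first} satisfy Assumptions \ref{as:gain}--\ref{as:graph} and use the controller \eqref{control}, \eqref{choice1}, with any $\rho,\nu,\gamma_i>0$ and $\bar x\in\mathbb{R}^n$. For all $x(0),\hat\theta(0),\zeta(0)$, the solution exists on $[0,\infty)$, every closed-loop signal is bounded, and
\[
\lim_{t\to\infty}x_i(t)=\sum_{j=1}^n\omega_j\bar x_j\qquad(i=1,\dots,n).
\]
In particular, $x_i-x_j\to0$ for all $i,j$.
\end{theorem}

\subsection{Second-Order Agents}

For the agents \eqref{second}, fix $\lambda>0$ and put $s:=\dot z+\lambda z=v+\rho Lx+\lambda z$. Differentiating $s$ gives \eqref{error} with
\begin{equation}\label{choice2}
e_i=s_i,\qquad h_i=\lambda v_i+\rho(Lv)_i+\lambda\rho\xi_i .
\end{equation}
With this choice, \eqref{control} is the controller (29), (31), (32) of \cite{Psillakis}.

The closed loop is a smooth autonomous system in $(x,v,y,\hat\theta,\zeta)$. On its maximal interval, $s,\hat\theta,\zeta$ are bounded and $s$ is square integrable by Lemma \ref{lem:agent}. Squaring $s_i=\dot z_i+\lambda z_i$ and integrating gives
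\[
\lambda z_i^2(t)+\int_0^t\bigl(\dot z_i^2+\lambda^2z_i^2\bigr)d\tau=\lambda z_i^2(0)+\int_0^ts_i^2\,d\tau ,
\]
so $z$ is bounded and square integrable as well. Lemma \ref{lem:network}\,i) bounds $x$ and $y$, and hence also
\begin{equation}\label{v}
v=s-\rho Lx-\lambda z .
\end{equation}
The whole state is bounded, so $t_f=\infty$ and every continuous function of the state, including $u$ and $\dot s$, is bounded. Lemma \ref{lem:network}\,ii) gives $z\to0$ and $x_i\to\omega^T\bar x$, whence $Lx\to0$. Since $s\to0$ by (B), equation \eqref{v} gives $v\to0$. This establishes the second theorem.

\begin{theorem}[{\cite[Theorem 2]{Psillakis}}]\label{th:second}
Let the agents \eqref{second} satisfy Assumptions \ref{as:gain}--\ref{as:graph} and use the controller \eqref{control}, \eqref{choice2}, with any $\rho,\nu,\lambda,\gamma_i>0$ and $\bar x\in\mathbb{R}^n$. For all $x(0),v(0),\hat\theta(0),\zeta(0)$, the solution exists on $[0,\infty)$, every closed-loop signal is bounded, and
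\[
\lim_{t\to\infty}x_i(t)=\sum_{j=1}^n\omega_j\bar x_j,\qquad\lim_{t\to\infty}v_i(t)=0\qquad(i=1,\dots,n).
\]
In particular, $x_i-x_j\to0$ and $v_i-v_j\to0$ for all $i,j$.
\end{theorem}

\section{Example}\label{sec:example}

This section is not needed for the theorems. It shows that the argument also works in a case where the network equation is nonlinear and cannot be solved by a matrix exponential. In the setting of Theorem \ref{th:first}, let each agent transmit only the saturated value $g(x_i)$, where $g=\tanh$. That is, use
\[
\xi_i=\sum_ja_{ij}\bigl(g(x_i)-g(x_j)\bigr)
\]
in both \eqref{z} and \eqref{choice1}. Lemma \ref{lem:agent} applies as before, and $\omega^Ty$ is still constant by \eqref{balance}.

Take $W=2\sum_i\omega_i\ln\cosh y_i$, which is nonnegative and radially unbounded. Applying \eqref{square} to $g(y_i),g(x_i),g(x_j)$ and using $|g(y_i)-g(x_i)|\le|z_i|$, we get
\[
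\dot W+\rho\sum_{i,j}\omega_ia_{ij}\bigl(g(y_i)-g(x_j)\bigr)^2\le\rho\sum_i\omega_id_iz_i^2 .
\]
Integration bounds $y$, so the state is bounded and $t_f=\infty$ as in Section \ref{sec:first}. By (B), $z\to0$ and $g(y_i)-g(x_j)\to0$ on every edge. Since $g'$ has a positive lower bound on bounded intervals, $y_i-x_j\to0$ on every edge. The last lines of the proof of Lemma \ref{lem:network} now give the same limit $x_i\to\omega^T\bar x$.

\section{Conclusion}\label{sec:conclusion}

Both consensus theorems of \cite{Psillakis} have been proved under their original hypotheses by integrating exact energy balances. The balance of each agent makes its PI error square integrable, and the network balance \eqref{identity} passes this property to the edges. The graph enters only through its connectivity and the positive vector $\omega$ that already appears in the consensus value.

\end{document}
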